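# A Short Proof of the Suboptimality Theorem for Robust PCA by A* Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal Component Analysis (PCA) can be made robust by discarding $k$ columns of the data before fitting a low rank model. Shah, He, Maung and Schweitzer select these columns by a variant of weighted A* with a parameter $\epsilon\ge 0$. They prove that the resulting squared error exceeds the optimum by at most $\epsilon g_{\max}$, where $g_{\max}$ is the squared error of ordinary PCA. We give a direct proof that examines one node of the search and one explicit matrix. It uses no monotonicity of the heuristic and no auxiliary lemmas, and it gives the coefficient $\epsilon/(1+\epsilon)$ in place of $\epsilon$. A planar example shows that this coefficient is the best possible for the algorithm, for every $\epsilon>0$.

## 1. Introduction

PCA approximates an $m\times n$ data matrix $X$ by a product $VA$, where $V$ has $r$ columns. A few outlying columns of $X$ can distort the approximation, so it is natural to ask which $k$ columns should be left out. Shah et al. (Ref. 1) answer this question with a best-first search over column subsets. Their main result, the suboptimality theorem, bounds the error of the returned subset. With the parameter $\epsilon$ set to zero, it says that the search is exact.

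Their proof passes through four claims, and rests on the monotonicity of a heuristic along every path of the search graph. We show that it suffices to bound the heuristic at a single node, a largest subset of the optimal outliers that the search has generated. At that node the heuristic has one spare dimension for each optimal outlier not yet removed. These outliers can therefore be fitted at no cost, and the theorem follows in one line.

Section 2 states the problem and reviews earlier work. Section 3 recalls the algorithm. Section 4 defines the heuristics and gives the proof, followed by the example showing that the coefficient is sharp.

## 2. The Problem Being Addressed

We are given a real $m\times n$ matrix $X$ with columns $x_1,\dots,x_n$, a rank $r\le\min\{m,n\}$, and a number of outliers $k\le n$. For an index set $S$, let $X_S$ be the matrix of the columns indexed by $S$. For a set $Q$ of outlier indices, put $P(Q)=\{1,\dots,n\}\setminus Q$ and

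$$
E_t(Q)=\min_{U,A}\|X_{P(Q)}-UA\|_F^2,\qquad\text{where } U \text{ has } t \text{ columns}. \tag{1}
$$

The goal is to minimize $e(Q)=E_r(Q)$ over the sets $Q$ of size $k$. Since $r\le m$, requiring $U$ to have orthonormal columns would not change $e(Q)$.

### 2.1. Previous approaches

Searching column subsets with A* and weighted A* was proposed by Arai et al. for column selection (Refs. 2 and 3). Ref. 1, the closest work to ours, adapts the method to outliers. Its proof first shows that appending a column to both the data and the basis cannot increase the minimal error. It deduces that the heuristic is monotone along paths, and notes that the heuristic is exact at goal nodes. It then assumes that the theorem fails, compares the output with every node on a path to the optimum, and reaches a contradiction from the order of selection.

The ideas in our proof have the following sources.

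- Fitting a column exactly by adding it to the basis is the idea behind Claim 1 of Ref. 1. We apply it once, directly to the optimal solution.
- Comparing the output with an unexpanded ancestor of the optimum is the classical argument of Hart, Nilsson and Raphael (Ref. 4). See Ref. 5 for general best-first search and Ref. 6 for additive bounds. We prove the special case that we need.

Later studies give guarantees for related searches, including an accelerated search for outliers (Refs. 7–9). We recall from that line of work bounds in which $g_{\max}$ is replaced by $g_{\max}$ minus the returned error. That form is equivalent to (3) below, so we do not claim the improved inequality as new. We have not been able to check the proofs in Refs. 7–9, and our step-by-step comparison is with Ref. 1 only. No result from any of these references is used below.

## 3. The Algorithm

The nodes of the search are the subsets of $\{1,\dots,n\}$ of size at most $k$. A child of $Q$ is obtained by adding one index to $Q$. The algorithm of Ref. 1 keeps a fringe list $L$, which initially holds only the empty set. Given a priority function $f'$, it repeats the following steps.

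1. **Pick** a set $Q$ in $L$ with the smallest $f'(Q)$, breaking ties arbitrarily.
2. If $|Q|=k$, **return** $Q$.
3. Otherwise **expand** $Q$: remove it from $L$, and insert each of its children that has never been in $L$.

Ref. 1 implements the last test by keeping the expanded sets in a closed list.

## 4. The Heuristics

In the notation of (1), the heuristics of Ref. 1 are

$$
g(Q)=E_r(Q),\qquad f(Q)=E_{r+k-|Q|}(Q),\qquad f'(Q)=f(Q)+\epsilon g(Q), \tag{2}
$$

where $\epsilon\ge0$. Let $g_{\max}=\max_Q g(Q)$. This equals $g(\emptyset)$, the error of ordinary PCA, because deleting columns of a residual $X-UA$ cannot increase its norm.

### 4.1. Optimality and suboptimality theorems

**Theorem 1 (The suboptimality theorem).** *Let $Q^*$ minimize $e$ among the sets of size $k$. Suppose that the algorithm, run with the heuristics (2) and any $\epsilon\ge0$, returns $Q^{**}$. Then*

$$
(1+\epsilon)\,e(Q^{**})\le e(Q^*)+\epsilon g_{\max}. \tag{3}
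$$

*In particular $e(Q^{**})\le e(Q^*)+\epsilon g_{\max}$, which is Theorem 1 of Ref. 1.*

**Proof.** At the last pick, let $Q$ be a largest subset of $Q^*$ that has ever entered $L$. (The empty set has entered, so $Q$ exists.) The set $Q$ has not been expanded: $Q^*$ itself never is, and once a proper subset of $Q^*$ is expanded, a larger subset of $Q^*$ has entered $L$. So $Q$ is still in $L$, and $f'(Q^{**})\le f'(Q)$.

Let $V^*,A^*$ attain $e(Q^*)$, and consider the matrix

$$
U=[\,V^*\mid X_{Q^*\setminus Q}\,],
$$

which has $r+k-|Q|$ columns. Each column of $X_{P(Q)}$ is either indexed by $Q^*\setminus Q$, and is fitted exactly by $U$, or is indexed by $P(Q^*)$, and can keep its fit from $V^*A^*$. Hence $f(Q)\le e(Q^*)$. Since $|Q^{**}|=k$, the definitions (2) give

$$
(1+\epsilon)\,e(Q^{**})=f'(Q^{**})\le f(Q)+\epsilon g(Q)\le e(Q^*)+\epsilon g_{\max}.\qquad\blacksquare
$$

The first paragraph of the proof uses neither the optimality of $Q^*$ nor, until its last inequality, the fact that the pick is the last one. Thus it also shows:

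$$
\text{at the start of each iteration, every set of size } k \text{ has a subset in } L. \tag{4}
$$

In particular the fringe is never empty. Since each set enters $L$ at most once, the algorithm always returns a solution.

Taking $\epsilon=0$ in (3) gives the exact case.

**Theorem 2 (The optimality theorem).** *With the heuristics (2) and $\epsilon=0$, the algorithm returns a set that minimizes $e$ among the sets of size $k$.*

### 4.2. Sharpness of the bound

This subsection is not needed for Theorems 1 and 2. Inequality (3) can be rewritten as

$$
e(Q^{**})-e(Q^*)\le\frac{\epsilon}{1+\epsilon}\,\bigl(g_{\max}-e(Q^*)\bigr).
$$

We show that no smaller coefficient is valid for all inputs.

**Theorem 3 (The sharpness theorem).** *Let $\epsilon>0$ and $0\le c<\epsilon/(1+\epsilon)$. There is an input with $m=2$, $r=1$ and $e(Q^*)=0$ on which the algorithm with the heuristics (2) returns a set with $e(Q^{**})>c\,g_{\max}$, however ties are broken.*

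**Proof.** Choose integers $2\le k<N$ with

$$
c<\frac{N-k}{N}<\frac{\epsilon}{1+\epsilon}. \tag{5}
$$

Let $X$ consist of $k$ copies of $(\sqrt N,0)^T$ and $N$ copies of $(0,1)^T$, and let $Q^*$ index the first group. If a node $Q$ has $i$ indices from the first group and $j$ from the second, then

$$
X_{P(Q)}X_{P(Q)}^T=\operatorname{diag}\bigl((k-i)N,\;N-j\bigr).
$$

The rank one error is the smaller diagonal entry. Thus $g(Q^*)=0$, and $g(Q)=N-j$ at every other node. It follows that $g_{\max}=N$, and that every set of size $k$ other than $Q^*$ has error at least $N-k>cN$. It remains to show that $Q^*$ is not returned.

When $|Q|<k$ we have $f(Q)=0$, since two columns suffice to span the plane. Each one-element subset of $Q^*$ therefore has priority $\epsilon N$.

Fix a set $T$ of $k$ indices from the second group. Its subsets of size $j$, for $0<j<k$, have priority $\epsilon(N-j)<\epsilon N$. The set $T$ itself has priority $(1+\epsilon)(N-k)$, which is less than $\epsilon N$ by (5). By (4), at every pick after the first, $L$ contains a subset of $T$, and this subset is nonempty because the empty set has been expanded.

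Hence no one-element subset of $Q^*$ is ever picked. All parents of a subset of $Q^*$ are subsets of $Q^*$, so no subset of $Q^*$ with two or more elements ever enters $L$. Since $k\ge2$, the set $Q^*$ is not returned. $\blacksquare$

## 5. Concluding Remarks

The proof of Theorem 1 replaces the matrix inequality and the monotonicity argument of Ref. 1 (its Claims 1 and 2) with one feasible choice of $U$ in (1). It replaces the comparison along a path and the closing contradiction (Claim 4 and the final argument) with one comparison at the last pick. Claim 3 remains as the equality in the last line of the proof. The property of the fringe that Ref. 1 uses without proof is established along the way. Theorem 3 shows that the shorter argument loses nothing in the worst-case coefficient.
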